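\documentclass[11pt,a4paper]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage{hyperref}
\hypersetup{colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\op}{\mathrm{op}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}

\title{Eigenspace Movement without Eigenvalue Perturbation:\\
An Elementary Proof of the Gap-Adjusted Monitoring Band}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The leading eigenspace of a rolling covariance estimate moves both because the
population moves and because the estimate is in error. The gap-adjusted monitoring
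band of \citet[Theorem~1]{Koman2026} limits the second effect in terms of the
estimation error and the population eigengap. Its proof quotes the
Yu--Wang--Samworth theorem, which depends on the inequalities of Weyl and of
Hoffman and Wielandt. We prove the band at full strength from the spectral theorem
alone. One termwise estimate is written down twice, with the two matrices
exchanged, and the two copies are added. The argument needs no eigenvalue
perturbation inequality, variational principle, or principal angles. It also
replaces the population gap by the sum of the population and estimated gaps, and in
that form the band is attained. The same two identities that start the proof yield
Koman's null law for overlapping windows, uniformly in the stride and with no
resolvent expansion.
\end{abstract}

\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}
\label{sec:intro}

A risk monitor compares the leading eigenspace of today's covariance estimate with
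yesterday's and reports the distance between them. The quantity of interest is the
corresponding distance between the population eigenspaces. The one theorem of
\citet{Koman2026} bounds the discrepancy between these two distances, for any
estimator and any distribution of returns.

Passing from one date to two takes only the triangle inequality, so the substance
of the theorem is a bound on the projector error at a single date. Koman imports
that bound from \citet{YWS2015}. The difficulty it resolves is the following. The
classical argument of \citet{DK1970} divides by a \emph{mixed} gap
$\lambda_K-\mu_{K+1}$, where the $\lambda_i$ are population eigenvalues and the
$\mu_j$ are estimated ones. The band must divide by the population gap
$\lambda_K-\lambda_{K+1}$. The usual remedy is to show that the $\mu_j$ are close to
the $\lambda_j$.

We observe that no such comparison is needed. The projector distance and the size
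of the error are symmetric in the two matrices, so the classical estimate holds for
both mixed gaps, and
\begin{equation}
  (\lambda_K-\mu_{K+1})+(\mu_K-\lambda_{K+1})
  =(\lambda_K-\lambda_{K+1})+(\mu_K-\mu_{K+1})
  \ge\lambda_K-\lambda_{K+1}.
  \label{eq:idea}
\end{equation}
Adding the two estimates therefore proves the single-date bound
(Lemma~\ref{lem:two-gap}), in its operator-norm and Frobenius-norm forms at once and
with the required constant. The band follows (Theorem~\ref{thm:band}). The classical
estimate takes one line and is proved here as well, so no perturbation result is
quoted.

The closest precedent is \citet{LW2019}, who apply the Davis--Kahan theorem in both
directions and keep the larger mixed gap. The shortest earlier route to the full
band that we know is the variational one of \citet{VuLei2013}. Both are compared
with the present proof in \S\ref{sec:compare}.

Section~\ref{sec:setting} sets up the notation. Section~\ref{sec:bounds} contains
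the complete proof of the band, its consequences, and the comparison with earlier
arguments. Section~\ref{sec:null} gives a supplementary application to overlapping
windows, proved in Appendix~\ref{app:proofs}; the band does not depend on it.
Section~\ref{sec:discussion} records the limits of the method.

\section{Setting and notation}
\label{sec:setting}

Fix $1\le K<N$. An \emph{ordered eigenbasis} of a real symmetric $N\times N$ matrix
$A$ is an orthonormal basis of eigenvectors for the eigenvalues
$\lambda_1(A)\ge\cdots\ge\lambda_N(A)$, in that order. We write $P_K(A)$ for the
orthogonal projector onto the span of its first $K$ vectors. Ties may be broken by
any rule, taken to be measurable when $A$ is random.

At date $t$ the population covariance is $\Sigma_t$ and its estimate is $C_t$. In
\S\ref{sec:bounds} they may be arbitrary real symmetric matrices. With
$P_{K,t}=P_K(\Sigma_t)$ and $\widehat P_{K,t}=P_K(C_t)$, the latent and observed
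movements are
\[
  D_{K,t}=\|P_{K,t}-P_{K,t-1}\|_F,
  \qquad
  \widehat D_{K,t}=\|\widehat P_{K,t}-\widehat P_{K,t-1}\|_F,
\]
and the population and estimated gaps are
\[
  \Delta_{K,t}=\lambda_K(\Sigma_t)-\lambda_{K+1}(\Sigma_t),
  \qquad
  \widehat\Delta_{K,t}=\lambda_K(C_t)-\lambda_{K+1}(C_t).
\]
The error is $E_t=C_t-\Sigma_t$, and $\eta_t$ denotes any number with
$\|E_t\|_{\op}\le\eta_t$.

When only one date is involved we drop the subscripts $K$ and $t$. We then write
$\Sigma u_i=\lambda_iu_i$ and $Cv_j=\mu_jv_j$ for the ordered eigenbases that define
$P$ and $\widehat P$.

\section{Worst-case bounds from the two mixed gaps}
\label{sec:bounds}

\subsection{A direct proof of the band}
\label{sec:proof}

The projector distance and the error can both be expressed through the overlaps
$v_j^\top u_i$.

\begin{lemma}[Overlap identities]
\label{lem:overlap}
For any real symmetric $\Sigma$ and $C$,
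\begin{align}
  \|\widehat P-P\|_F^2&=2\sum_{i\le K<j}(v_j^\top u_i)^2\le 2K,
  \label{eq:distance}\\
  v_j^\top Eu_i&=(\mu_j-\lambda_i)\,v_j^\top u_i
  \qquad\text{for all } i,j.
  \label{eq:entry}
\end{align}
\end{lemma}

\begin{proof}
We have
$\|\widehat P-P\|_F^2=2K-2\tr(P\widehat P)
=2\sum_{i\le K}\bigl(1-\sum_{j\le K}(v_j^\top u_i)^2\bigr)$,
and $\sum_{j\le N}(v_j^\top u_i)^2=1$. This gives \eqref{eq:distance}. For
\eqref{eq:entry}, use $v_j^\top C=\mu_jv_j^\top$ and $\Sigma u_i=\lambda_iu_i$.
\end{proof}

\begin{lemma}[Two-gap deviation bound]
\label{lem:two-gap}
For any real symmetric $\Sigma$ and $C$ with $\|E\|_{\op}\le\eta$,
\[
  (\Delta+\widehat\Delta)\,\|\widehat P-P\|_F
  \le 2\sqrt2\,\min\bigl(\sqrt K\,\eta,\|E\|_F\bigr).
\]
\end{lemma}

\begin{proof}
Put $d=\|\widehat P-P\|_F$, $\beta=\min(\sqrt K\,\eta,\|E\|_F)$, and
$x_+=\max(x,0)$. For $i\le K<j$ we have $\lambda_i-\mu_j\ge\lambda_K-\mu_{K+1}$, so
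Lemma~\ref{lem:overlap} gives
\begin{equation}
  (\lambda_K-\mu_{K+1})_+^2\,\frac{d^2}{2}
  \le\sum_{i\le K<j}(v_j^\top Eu_i)^2
  \le\sum_{i\le K}\|Eu_i\|^2
  \le\beta^2.
  \label{eq:one-sided}
\end{equation}
The last step holds because $\|Eu_i\|\le\eta$ and
$\sum_{i\le N}\|Eu_i\|^2=\|E\|_F^2$. Exchanging $\Sigma$ and $C$ changes neither $d$
nor $\beta$. Hence, whatever the signs of the mixed gaps,
\[
  (\lambda_K-\mu_{K+1})\,d\le\sqrt2\,\beta
  \qquad\text{and}\qquad
  (\mu_K-\lambda_{K+1})\,d\le\sqrt2\,\beta .
\]
The sum of these two inequalities is the claim.
\end{proof}

\begin{theorem}[Monitoring band]
\label{thm:band}
Let $\Delta_{K,t}>0$ and $\Delta_{K,t-1}>0$. Define
\[
  T_{K,t}=\min\Bigl(
  \frac{2\sqrt2\,\min\bigl(\sqrt K\,\eta_t,\|E_t\|_F\bigr)}{\Delta_{K,t}},\;
  \sqrt{2K}\Bigr),
\]
and $T_{K,t-1}$ likewise. Then
\begin{equation}
  \bigl|\widehat D_{K,t}-D_{K,t}\bigr|
  \le\min\bigl(\sqrt{2K},\;T_{K,t}+T_{K,t-1}\bigr)
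  \le2\sqrt{2K}\Bigl(\frac{\eta_t}{\Delta_{K,t}}
  +\frac{\eta_{t-1}}{\Delta_{K,t-1}}\Bigr),
  \label{eq:band}
\end{equation}
and the bound $\sqrt{2K}$ holds with no assumption on the gaps.

More generally, \eqref{eq:band} holds when at each date $\Delta$ is replaced
throughout by any $\gamma$ with $0<\gamma\le\Delta+\widehat\Delta$, whether or not
$\Delta$ is positive.
\end{theorem}

\noindent The first paragraph is Theorem~1 of \citet{Koman2026}. It is the case
$\gamma=\Delta$ of the second, since $\widehat\Delta\ge0$.

\begin{proof}
Lemma~\ref{lem:two-gap} and the cap in \eqref{eq:distance} give
$\|\widehat P-P\|_F\le T$ at each date, for any admissible $\gamma$. By the triangle
inequality,
\[
  \bigl|\widehat D_{K,t}-D_{K,t}\bigr|
  \le\|\widehat P_{K,t}-P_{K,t}\|_F+\|\widehat P_{K,t-1}-P_{K,t-1}\|_F
  \le T_{K,t}+T_{K,t-1}.
\]
By \eqref{eq:distance} both movements lie in $[0,\sqrt{2K}]$, so they differ by at
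most $\sqrt{2K}$. Finally, $T\le2\sqrt{2K}\,\eta/\gamma$ by definition.
\end{proof}

\subsection{Consequences of the symmetric form}
\label{sec:consequences}

The proof of the band is now complete. The freedom in $\gamma$ has a practical use,
because only the estimated gap can be observed.

\begin{corollary}[Band with the estimated gap]
\label{cor:observable}
If $\widehat\Delta_{K,t}>0$ and $\widehat\Delta_{K,t-1}>0$, then \eqref{eq:band}
holds with the estimated gaps in place of the population gaps.
\end{corollary}

\begin{proof}
Take $\gamma=\widehat\Delta$ at each date.
\end{proof}

\noindent \citet[Corollary~2]{Koman2026} obtains an observable band through Weyl's
inequality, with denominator $(\widehat\Delta-2\eta)_+$.
Corollary~\ref{cor:observable} shows that the subtraction can be dropped. At
$\widehat\Delta=4\eta$, for example, the operator-norm term falls from the cap
$\sqrt{2K}$ to half of it.

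\begin{remark}[Equality in the band]
\label{rem:sharp}
Let $N\ge2K$ and $0\le\theta\le\pi/2$. Let $P$ project onto the span of the
coordinate vectors $e_1,\ldots,e_K$, and $\widehat P$ onto the span of
$\cos\theta\,e_i+\sin\theta\,e_{K+i}$, $i\le K$. Then $\widehat P-P$ consists of $K$
blocks of size two, each with eigenvalues $\pm\sin\theta$. Take
$\Sigma_{t-1}=\Sigma_t=C_{t-1}=I+P$ and $C_t=I+\widehat P$, with $\eta_{t-1}=0$ and
$\eta_t=\sin\theta$. For $\gamma=\Delta+\widehat\Delta=2$, all three members of
\eqref{eq:band} equal $\sqrt{2K}\sin\theta$.
\end{remark}

\begin{remark}[The Frobenius constant]
\label{rem:frobenius}
Let $a^2$ and $b^2$, with $a,b\ge0$, be the sums of $(v_j^\top Eu_i)^2$ over
$i\le K<j$ and over $j\le K<i$. These index sets are disjoint, so
$a^2+b^2\le\|E\|_F^2$. Stopping at the first inequality of \eqref{eq:one-sided}
before adding gives
\[
  (\Delta+\widehat\Delta)\,\|\widehat P-P\|_F\le\sqrt2\,(a+b)\le2\|E\|_F .
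\]
The factor $2\sqrt2$ multiplying $\|E_t\|_F$ in $T_{K,t}$ can thus be lowered to $2$.
\end{remark}

\subsection{Relation to earlier proofs}
\label{sec:compare}

Each route below uses the triangle inequality and some form of \eqref{eq:distance}.
They differ in how the population gap reaches the denominator.

The proof in \citet{Koman2026} passes to principal angles and quotes
\citet[Theorem~2]{YWS2015}. That theorem is proved by pairing the estimated
eigenvectors with the population eigenvalues. An estimate like \eqref{eq:one-sided}
then leaves the additional term
$\bigl(\sum_{i\le K}(\mu_i-\lambda_i)^2\bigr)^{1/2}$. Weyl's inequality bounds this
term by $\sqrt K\,\eta$, and the Hoffman--Wielandt inequality bounds it by
$\|E\|_F$. In Lemma~\ref{lem:two-gap} the term never arises, and the rearrangement
\eqref{eq:idea} takes the place of both theorems.

A common shortcut uses Weyl's inequality and the classical Davis--Kahan theorem when
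$\eta<\Delta/2$, and the trivial bound otherwise; see, for example,
\citet[Appendix~E]{Duchi2022}. This proves only the operator-norm part of $T_{K,t}$.
It misses the range $\Delta/2<\|E\|_{\op}\le\|E\|_F<\sqrt K\,\Delta/2$, where the
error is large but $T_{K,t}$ is still below the cap.

The variational method of \citet[Lemma~4.2 and Corollary~4.1]{VuLei2013} also avoids
eigenvalue perturbation, and it can be carried to the full band. One first proves the
curvature inequality
$\frac{\Delta}{2}\|\widehat P-P\|_F^2\le\tr\bigl(\Sigma(P-\widehat P)\bigr)$, which
\citet{Li2026} traces to \citet{KV1991}. Ky Fan's maximum principle for $C$ bounds
the right side by $\tr\bigl(E(\widehat P-P)\bigr)$. Cauchy--Schwarz then gives the
Frobenius part, with the constant of Remark~\ref{rem:frobenius}. The operator-norm
part needs a separate step, such as the duality of operator and trace norms together
with $\operatorname{rank}(\widehat P-P)\le2K$. Our single estimate
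\eqref{eq:one-sided} is a termwise comparison of the kind that proves the curvature
inequality alone. It already contains both norms of $E$, so the later steps have no
counterpart here.

The ingredients of our proof are old. Identity \eqref{eq:entry} is standard; see, for
example, \citet[equation~(4.10)]{JW2018}. Inequality \eqref{eq:one-sided} is an
elementary Frobenius-norm case of the $\sin\Theta$ theorem of \citet{DK1970}. The use
of that theorem in both directions appears in \citet[Theorem~3]{LW2019}, whose bound
assumes that both gaps are positive and has the larger mixed gap as its denominator.
A denominator with one summand from each matrix is familiar from the perturbation
theory of the polar factor \citep{Li1995}, and applying the curvature inequality to
both matrices would also produce $\Delta+\widehat\Delta$. We therefore claim no
priority for Lemma~\ref{lem:two-gap} as an inequality. The contribution is its
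derivation from \eqref{eq:one-sided} by the addition \eqref{eq:idea}, which we have
not seen used to prove the population-gap bound.

\section{The null law for overlapping windows}
\label{sec:null}

To calibrate the monitor, \citet[Proposition~2]{Koman2026} derives the first-order
law of $\widehat D_{K,t}$ under a constant population, building on the one-sample
theory of \citet{Anderson1963} and \citet{KL2017}. That derivation expands each
sample projector about the population projector and subtracts.
Lemma~\ref{lem:overlap} allows the two windows to be compared with each other
directly. If $A$ and $B$ have ordered eigenbases $(a_i)$ and $(b_j)$, and
$\lambda_K(A)>\lambda_{K+1}(B)$, it gives the exact formula
\begin{equation}
  \|P_K(B)-P_K(A)\|_F^2
  =2\sum_{i\le K<j}
  \frac{\bigl(b_j^\top(B-A)a_i\bigr)^2}{\bigl(\lambda_i(A)-\lambda_j(B)\bigr)^2}.
  \label{eq:exact}
\end{equation}
Observations common to the two windows cancel in $B-A$ before any approximation is
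made.

\begin{proposition}[Null law, uniformly in the stride]
\label{prop:null}
Fix a covariance matrix $\Sigma$ with ordered eigenbasis $(u_i)$ and
$\lambda_K>\lambda_{K+1}$. Let $r_1,r_2,\ldots$ be i.i.d.\ $N(0,\Sigma)$. For a stride
$1\le s\le M$ put
\[
  A=\frac1M\sum_{k=1}^{M}r_kr_k^\top,\qquad
  B=\frac1M\sum_{k=s+1}^{M+s}r_kr_k^\top,\qquad
  \widehat D=\|P_K(B)-P_K(A)\|_F .
\]
With $y_{ik}=u_i^\top r_k$, define for $i\le K<j$
\[
  g_{ij}=\frac1M\Bigl(\sum_{k=M+1}^{M+s}y_{ik}y_{jk}-\sum_{k=1}^{s}y_{ik}y_{jk}\Bigr),
  \qquad
  w_{ij}=\frac{\lambda_i\lambda_j}{(\lambda_i-\lambda_j)^2},
\]
and let $Q=2\sum_{i\le K<j}g_{ij}^2/(\lambda_i-\lambda_j)^2$. As $M\to\infty$,
uniformly in $s$,
\begin{equation}
  \E\bigl|\widehat D^2-Q\bigr|=o(s/M^2).
  \label{eq:null}
\end{equation}
Consequently $\E(\widehat D-\sqrt Q)^2=o(s/M^2)$ and
\[
  \E\widehat D^2=\frac{4s}{M^2}\sum_{i\le K<j}w_{ij}+o(s/M^2).
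\]
If also $s\to\infty$, then
$\frac{M^2}{4s}\widehat D^2\to_d\sum_{i\le K<j}w_{ij}Z_{ij}^2$, where the $Z_{ij}$
are independent standard normal variables.
\end{proposition}

\noindent\textit{Proof.} Appendix~\ref{app:proofs} (a limit in \eqref{eq:exact},
followed by a moment bound).

\medskip
The law itself is Koman's, stated there for simple spectra and with the same
known-mean convention. Here only the gap at the cut is needed. The uniformity in $s$
matters for daily monitoring, where $s=1$. Bounding the remainders of the two windows
separately, as in \citet[Proposition~3]{Koman2026}, leaves an error of order $1/M$ in
$\widehat D$. For bounded $s$ that is the order of $\widehat D$ itself, whereas
\eqref{eq:null} gives an error of smaller order.

\section{Discussion}
\label{sec:discussion}

The band is usually read as a statement about a matrix and its perturbation, which
suggests first controlling how far the eigenvalues have moved. Treating the two
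matrices alike removes that task. A shift of the estimated spectrum that narrows one
mixed gap widens the other by the same amount, and only their sum is used. The same
symmetry explains why the estimated gap can stand in for the population gap without
a correction.

\paragraph{Limitations.}
The addition uses a single cut in the spectrum. That is all the band requires, but
\citet{YWS2015} also treat interior blocks of eigenvalues, which we do not. The
variational method applies to projectors that are not spanned by eigenvectors, and
\eqref{eq:entry} does not. Corollary~\ref{cor:observable} still needs a valid bound
$\eta_t$ on the error relative to the population. Proposition~\ref{prop:null} is a
statement in fixed dimension, and its proof gives no rate for the remainder.

\appendix

\section{Proof of the null law (Proposition~\ref{prop:null})}
\label{app:proofs}

For symmetric $H$ let
$q(H)=2\sum_{i\le K<j}(u_j^\top Hu_i)^2/(\lambda_i-\lambda_j)^2$.

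\emph{The deterministic limit.}
We claim that, as symmetric matrices $A$ and $B$ tend to $\Sigma$,
\begin{equation}
  \|P_K(B)-P_K(A)\|_F^2=q(B-A)+o\bigl(\|B-A\|_F^2\bigr).
  \label{eq:local}
\end{equation}
The case $A=B$ is trivial. Take sequences $A_n\ne B_n$ tending to $\Sigma$, and put
$H_n=(B_n-A_n)/\|B_n-A_n\|_F$. By compactness, every subsequence has a further
subsequence along which $H_n\to H$ and the ordered eigenbases of $A_n$ and $B_n$
converge to orthonormal bases $(a_i)$ and $(b_j)$. The eigenvalues, being Rayleigh
quotients of the basis vectors, converge too. Passing to the limit in the eigenvalue
equations shows that $(a_i)$ and $(b_j)$ are ordered eigenbases of $\Sigma$, and that
$\lambda_i(A_n)$ and $\lambda_i(B_n)$ tend to $\lambda_i$. So \eqref{eq:exact}
eventually applies along this subsequence, and
\[
  \frac{\|P_K(B_n)-P_K(A_n)\|_F^2}{\|B_n-A_n\|_F^2}
  \;\longrightarrow\;
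  2\sum_{i\le K<j}\frac{(b_j^\top Ha_i)^2}{(\lambda_i-\lambda_j)^2}=q(H).
\]
For the last equality, note that no eigenspace of $\Sigma$ straddles the cut. The
numerators belonging to a pair of eigenspaces, with projectors $\Pi$ and $\Pi'$, sum
to $\|\Pi'H\Pi\|_F^2$ whichever orthonormal bases are used. Since also
$q(H_n)\to q(H)$, \eqref{eq:local} follows.

\emph{The moment bound.}
Now let $A$ and $B$ be the window matrices, and put $G=B-A$ and
$R=\|A-\Sigma\|_F+\|B-\Sigma\|_F$. Then
\[
  G=\frac1M\Bigl(\sum_{k=M+1}^{M+s}(r_kr_k^\top-\Sigma)
  -\sum_{k=1}^{s}(r_kr_k^\top-\Sigma)\Bigr),
\]
so $q(G)=Q$. The $2s$ summands are centered, and independent because $s\le M$. Hence
$\E\|G\|_F^2=2sV/M^2$, where $V=\E\|r_1r_1^\top-\Sigma\|_F^2$.

Fix $\varepsilon>0$. By \eqref{eq:local} there is $\delta>0$ such that
$|\widehat D^2-Q|\le\varepsilon\|G\|_F^2$ whenever $R\le\delta$. When $R>\delta$, we
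use $\widehat D^2\le2K$ and $Q\le2R^2/\Delta^2$, where
$\Delta=\lambda_K-\lambda_{K+1}$. In both cases
\[
  |\widehat D^2-Q|\le\varepsilon\|G\|_F^2+c_\varepsilon R^6,
  \qquad
  c_\varepsilon=\frac{2K}{\delta^6}+\frac{2}{\Delta^2\delta^4}.
\]
Each entry of $A-\Sigma$ or $B-\Sigma$ is an average of $M$ centered i.i.d.\ variables
with all moments finite. In the expansion of its sixth power only $O(M^3)$ terms have
nonzero mean, so $\E R^6=O(M^{-3})$ uniformly in $s$. Therefore
\[
  \sup_{1\le s\le M}\frac{M^2}{s}\,\E|\widehat D^2-Q|
  \le2\varepsilon V+O(c_\varepsilon/M).
\]
Letting $M\to\infty$ and then $\varepsilon\to0$ proves \eqref{eq:null}.

\emph{The mean and the limit law.}
The first consequence follows from $(\widehat D-\sqrt Q)^2\le|\widehat D^2-Q|$. The
$y_{ik}$ are independent $N(0,\lambda_i)$ variables. For each $k$, the products
$y_{ik}y_{jk}$ with $i\le K<j$ are therefore centered and uncorrelated, with variances
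$\lambda_i\lambda_j$. Thus $\E g_{ij}^2=2s\lambda_i\lambda_j/M^2$ and
$\E Q=(4s/M^2)\sum_{i\le K<j}w_{ij}$, which with \eqref{eq:null} gives the mean.

As $s\to\infty$, the multivariate central limit theorem shows that the variables
$Mg_{ij}/\sqrt{2s}$ converge jointly in law to $\sqrt{\lambda_i\lambda_j}\,Z_{ij}$.
Hence $\frac{M^2}{4s}Q\to_d\sum_{i\le K<j}w_{ij}Z_{ij}^2$, and \eqref{eq:null} carries
this limit over to $\widehat D^2$. \qed

\end{document}
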